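# On the limits of global bandwidth choice for wavelet density estimators

Claude

*Autonomous unpublished manuscript*

The bias and variance of a linear wavelet density estimator oscillate, but the oscillations are absent from the leading terms of its mean integrated square error. We show that they nevertheless limit how accurately its bandwidth can be chosen. We consider a bounded, compactly supported, orthonormal scaling function of exact order $r$, a bandwidth free to take any positive value, and densities that are supported in a fixed interval and lie in a Sobolev ball of order $s>r$. For every such $s$ we find the minimax rate for estimating the bandwidth that minimizes mean integrated square error, and the minimax rate for the resulting excess error. Root-$n$ bandwidth choice is possible if and only if $s\ge 2r+\frac32$, although the unknown functional in the asymptotic bandwidth formula requires only $2r+\frac14$ derivatives. We obtain exact local minimax constants for the bandwidth when $s\ne r+2$, and for the excess error when in addition $s\ge r+\frac12$. If $r+\frac12<s<r+2$, the smallest excess error is attained by adding noise to the bandwidth, and every rule that is root-$n$ consistent at the centre of the neighbourhood loses a factor of at least $\sqrt2$. The histogram is included, with $r=1$.

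*Keywords:* bandwidth; cross-validation; density estimation; histogram; lower bound; mean integrated square error; minimax constant; oscillation; scaling function; wavelet

## 1. Introduction

The limits of bandwidth choice for kernel density estimators are well understood. For a kernel of order $r$, the bandwidth minimizing mean integrated square error (MISE) depends on the density $f$ chiefly through $\int (f^{(r)})^2$. When $f$ has $s$ derivatives, this functional can be estimated at rate $n^{-4(s-r)/(4s+1)}+n^{-1/2}$ (Bickel and Ritov 1988), so the threshold for root-$n$ estimation is $s=2r+\frac14$. For second-order kernels, Hall and Marron (1991) gave corresponding lower bounds for the bandwidth. Hall *et al.* (1991) and Chiu (1991) constructed root-$n$ rules, and Fan and Marron (1992) found the best constant.

Hall and Patil (1995) developed the analogy between kernel estimators and linear wavelet estimators. They showed that the bias and variance of the latter oscillate on the scale of the bandwidth, and that integration removes the oscillations to first order. They concluded that local bandwidth choice is delicate, while global choice is comparatively simple. It is natural to ask whether the analogy can be pushed further, so that the kernel theory of global bandwidth choice carries over.

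We prove that it cannot, and we determine what replaces it. The obstruction comes from combining two themes that Hall and Patil treat separately, the oscillations of the estimator and high-frequency oscillations of the density. A ripple in $f$ with wavelength close to the optimal bandwidth resonates with the bias, and cuts a narrow trough in the graph of MISE against bandwidth. The depth of the trough is linear in the amplitude of the ripple, whereas the effect on a kernel estimator is essentially quadratic. A ripple far too small to detect can therefore move the optimal bandwidth appreciably.

Bandwidth rules for histograms and wavelet estimators have been studied by Rudemo (1982), Tribouley (1995), Wand (1997) and Hall and Penev (2001), among others. Hall and Nason (1997) discuss the advantages of a continuously varying resolution, and Huang (1999) gives further first-order asymptotics. The closest analytic work is that of de Boor *et al.* (1994) and Blu and Unser (1999). The splitting of approximation error into a translation-invariant part and a remainder, and the order of that remainder, are due to them. We identify the leading term of the remainder and of its derivative, and derive the statistical consequences. We know of no earlier minimax bound for the MISE-optimal bandwidth that accounts for this term.

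Section 2 describes the oscillations of MISE. Section 3 states the lower bounds and gives rules that attain them. Proofs are in the Appendix. Only linear estimators are considered.

## 2. Oscillations of mean integrated square error

### 2.1. SUMMARY

Section 2.2 defines the estimator and the classes of densities. Section 2.3 divides MISE into a smooth part and an oscillating part, and describes the latter. Section 2.4 treats the histogram.

### 2.2. DEFINITIONS AND ASSUMPTIONS

Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product. Let $F(\xi)=\int f(x)e^{-2\pi i\xi x}dx$ be the Fourier transform of $f$, and let $D^sf$ be the function with transform $|2\pi\xi|^sF(\xi)$.

Throughout, $\phi$ is a real, bounded, compactly supported scaling function. That is, its integer translates are orthonormal, $\int\phi=1$, and $\phi$ is a finite linear combination of the functions $\phi(2x-\ell)$. We assume that $\phi$ has *exact order* $r\ge1$, meaning that its transform $\Phi$ satisfies

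$$\Phi^{(j)}(m)=0\quad(0\le j<r,\ m\in\mathbb Z\setminus\{0\}),\qquad \Phi^{(r)}(m)\neq0\ \text{ for some integer } m\ne0. \tag{2.1}$$

The Daubechies (1992) scaling function whose wavelet has $r$ vanishing moments is an example.

Let $X_1,\dots,X_n$ be independent with density $f$. It is convenient to work with the reciprocal $p>0$ of the bandwidth. Put

$$K_p(x,y)=p\sum_\ell\phi(px+\ell)\phi(py+\ell),\qquad \hat f_p(x)=n^{-1}\sum_{j=1}^nK_p(x,X_j).$$

Let $P_p$ be the orthogonal projection with kernel $K_p$, and let $\kappa(x)=\sum_\ell\phi(x+\ell)^2$. The MISE of $\hat f_p$ is

$$M_f(p)=(1+n^{-1})\|f-P_pf\|^2+n^{-1}p\int\kappa(px)f(x)\,dx-n^{-1}\|f\|^2. \tag{2.2}$$

Let $p_f$ be a minimizer of $M_f$ on $(0,\infty)$. For the densities below it exists when $n$ is large, and ties may be broken in any way. The relative excess error at $p$ is

$$R_f(p)=M_f(p)/M_f(p_f)-1.$$

Fix a compact interval $I$ and a real number $s>r$, and put

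$$\alpha=s-r,\qquad \nu=n^{1/(2r+1)}.$$

Let $\mathscr F$ be the class of densities on the line that vanish outside $I$ and satisfy $\|D^sf\|\le C_0$. We take $C_0$ so large that some infinitely differentiable member satisfies this inequality strictly.

For exact constants we use neighbourhoods. Fix $B>0$ and a density $f_0$ that vanishes outside $I$ and has $\|D^sf_0\|<\infty$. Let $\mathscr N_n$ consist of the densities that vanish outside $I$ and satisfy

$$\|D^s(f-f_0)\|\le B,\qquad \|f-f_0\|\le1/\log n.$$

This class lies in $\mathscr F$ for suitable $C_0$. By interpolation, its members converge uniformly to $f_0$ in every Sobolev norm of order less than $s$.

### 2.3. THE SMOOTH PART AND THE OSCILLATING PART

For integers $m\ne0$, and for $t\ge0$, define

$$a_m=\frac{\Phi^{(r)}(m)}{r!\,(2\pi i)^r},\qquad \mu_t^2=\sum_{m\ne0}\frac{|a_m|^2}{|2\pi m|^{2t}},\qquad \Lambda(x)=-\sum_{m\neq0}\frac{a_m e^{2\pi imx}}{|2\pi m|^{s}}.$$

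The $a_m$ are the Fourier coefficients of $\lambda_r/r!$, where $\lambda_r$ is the periodic bias function of Hall and Patil. The function $\Lambda$ is real, continuous and periodic, with mean zero. It is continuously differentiable if $s>\frac32$.

Put $\Theta(u)=1-|\Phi(u)|^2$ and $b=n^{2/(8r+3)}$. We shall use the relations

$$\nu=o(b^2),\qquad b\log n=o(\nu),\qquad b^{4r+1}=o(n). \tag{2.3}$$

Define the smooth part $S_f$ and the oscillating part $\Delta_f$ by

$$S_f(p)=\frac pn+(1+n^{-1})\int_{-b}^b\Theta(\xi/p)|F(\xi)|^2d\xi,\qquad M_f=S_f+\Delta_f-n^{-1}\|f\|^2. \tag{2.4}$$

Neither part depends on $s$. To first order, $S_f(p)$ is the classical expression $p/n+A_fp^{-2r}$, which is minimized at $N_f$, where

$$A_f=\mu_0^2\|f^{(r)}\|^2,\qquad N_f=(2rA_fn)^{1/(2r+1)}.$$

**Proposition 2.1** *Fix $c_0>1$ and let $J=[\nu/c_0,c_0\nu]$.*

(a) *Uniformly in $f\in\mathscr F$ and $p\in J$, we have $\Delta_f(p)=O(\nu^{-r-s})$. If $\alpha\ge2$, the same bound holds for $\Delta_f'(p)$ and $\Delta_f''(p)$.*

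(b) *Uniformly in $f\in\mathscr N_n$ and $p\in J$,*

$$p^{r+s}\Delta_f^{(k)}(p)=2\int D^s(f-f_0)(x)\,f_0^{(r)}(x)\,x^k\Lambda^{(k)}(px)\,dx+o(1). \tag{2.5}$$

*This holds for $k=0$, and also for $k=1$ if $\alpha\ge2$.*

Relative to MISE the oscillating part is of order $\nu^{-\alpha}$, in agreement with formula (2.9) of Hall and Patil. However, each differentiation reduces the smooth part by a factor of order $\nu$, and need not reduce the oscillating part at all.

### 2.4. EXAMPLE

If $\phi$ is the indicator of $(0,1]$, then $\hat f_p$ is the histogram with bin-width $1/p$ and a bin edge at the origin. Here $r=1$ and $|a_m|=|2\pi m|^{-1}$. Thus $\mu_t^2=2\zeta(2t+2)(2\pi)^{-2t-2}$, where $\zeta$ is the Riemann zeta function, and $\mu_0^2=\frac1{12}$.

## 3. Bounds for bandwidth choice

### 3.1. SUMMARY

Section 3.2 defines four empirical rules. Section 3.3 gives minimax rates, and Section 3.4 gives exact constants. Section 3.5 shows that a very stable rule can be inefficient.

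### 3.2. EMPIRICAL RULES

A *rule* $\hat p$ is a positive measurable function of the data, possibly randomized. For a class $\mathscr C$ of densities put

$$\mathcal E_n(\mathscr C)=\inf_{\hat p}\sup_{f\in\mathscr C}\mathrm E_f(\hat p/p_f-1)^2,\qquad \mathcal R_n(\mathscr C)=\inf_{\hat p}\sup_{f\in\mathscr C}\mathrm E_fR_f(\hat p).$$

As is usual in this subject, $R_f(\hat p)$ is a non-random function evaluated at a random point. It does not describe the realized error of $\hat f_{\hat p}$.

The first rule ignores the oscillations. It uses Chiu's (1991) device of truncating the empirical characteristic function $\hat F(\xi)=n^{-1}\sum_je^{-2\pi i\xi X_j}$. Let $\hat S$ be obtained from $S_f$ on replacing $|F|^2$ by its unbiased estimator $\hat Q=(n|\hat F|^2-1)/(n-1)$. Let $\hat p_1$ minimize $\hat S$ on $J_1=[\nu/\log n,\nu\log n]$.

The second rule is a form of cross-validation. Let $\hat p_2$ minimize

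$$V(p)=\frac pn-\frac{1+n^{-1}}{n(n-1)}\sum_{i\ne j}K_p(X_i,X_j)$$

on the grid $n^{-1}\mathbb Z\cap[\hat p_1/2,2\hat p_1]$.

For the third, take the smallest and largest points of this grid at which $V(p)\le V(\hat p_2)+n^{-1}\nu^{1/2}\log n$, and let $\hat p_3$ be their average.

The fourth is $\hat p_4=\hat p_1+U\log n$, where $U$ is uniform on $(0,1)$ and independent of the data. None of these rules involves $s$, $I$, $C_0$, $B$ or $f_0$.

### 3.3. CONVERGENCE RATES

Put

$$\epsilon_n=\begin{cases}\nu^{-\alpha}&\text{if }0<\alpha\le2,\\ \nu^{2-2\alpha}&\text{if }2\le\alpha\le r+\frac32,\\ n^{-1}&\text{if }\alpha\ge r+\frac32.\end{cases}$$

**Theorem 3.1** *Under the assumptions of Section 2.2,*

$$\mathcal E_n(\mathscr F)\asymp\epsilon_n,\qquad \mathcal R_n(\mathscr F)\asymp\begin{cases}(\nu^{-1}\log n)^{1/2}&\text{if }0<\alpha<\frac12,\\ \epsilon_n&\text{if }\alpha\ge\frac12.\end{cases}$$

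*The rule $\hat p_2$ attains the rate for $\mathcal R_n$ when $\alpha<\frac12$. The rule $\hat p_1$ attains all the other rates.*

*Remark 3.1*
For every $r<s<2r+\frac32$, the relative error $\epsilon_n^{1/2}$ exceeds the Bickel–Ritov rate by a power of $n$. For the histogram it is $n^{-(s-1)/6}$ when $1<s\le3$, and $n^{-(s-2)/3}$ when $3\le s\le\frac72$. For $r=2$ it is still $n^{-1/4}$ at the kernel threshold $s=\frac{17}4$, and it reaches $n^{-1/2}$ only at $s=\frac{11}2$.

*Remark 3.2*
In their Section 2.5, Hall and Patil note that reproducing the phase of the local oscillations requires the reciprocal bandwidth to be accurate to $o(1)$. For the globally optimal bandwidth, such accuracy is attainable in mean square, uniformly over $\mathscr F$, if and only if $s>r+2$.

*Remark 3.3*
When $\alpha<\frac12$, cross-validation detects the deepest troughs, and its excess error is of smaller order than their depth $\nu^{-\alpha}$. When $\alpha\ge\frac12$, no attempt to follow the oscillations can improve on the rates of $\hat p_1$.

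### 3.4. EXACT CONSTANTS

Write $A=A_{f_0}$ and $N=N_{f_0}$, and put

$$\beta_0=\frac{2B\mu_s\|f_0^{(r)}\|}{(2r+1)A},\qquad \beta_1=\frac{2B\mu_{s-1}\|xf_0^{(r)}\|}{(2r+1)A}.$$

These measure the greatest depth and the greatest slope of the oscillations. When $\alpha\ge r+\frac32$, put also

$$\sigma^2=\frac{4\,\mathrm{var}_{f_0}\{f_0^{(2r)}(X_1)\}}{(2r+1)^2\|f_0^{(r)}\|^4}.$$

**Theorem 3.2** *Under the assumptions of Section 2.2,*

$$\mathcal E_n(\mathscr N_n)\sim\begin{cases}2^{-1/2}r^{-1}\beta_0N^{-\alpha}&\text{if }0<\alpha<\frac12,\\ r^{-1}\beta_0N^{-\alpha}&\text{if }\frac12\le\alpha<2,\\ (2r)^{-2}\beta_1^2N^{2-2\alpha}&\text{if }2<\alpha<r+\frac32,\\ (2r)^{-2}\beta_1^2N^{2-2\alpha}+\sigma^2n^{-1}&\text{if }\alpha\ge r+\frac32.\end{cases} \tag{3.1}$$

*The first value is attained by $\hat p_3$, and the others by $\hat p_1$. Furthermore,*

$$\mathcal R_n(\mathscr N_n)\sim\begin{cases}\beta_0N^{-\alpha}&\text{if }\frac12\le\alpha<2,\\ r\,\mathcal E_n(\mathscr N_n)&\text{if }\alpha>2,\end{cases} \tag{3.2}$$

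*and these values are attained by $\hat p_4$ and $\hat p_1$, respectively.*

*Remark 3.4*
For $r=2$, $\sigma^2$ is the constant of Fan and Marron (1992). That constant alone describes the wavelet problem precisely when $s>2r+\frac32$.

*Remark 3.5*
The constant $\beta_1$ depends on the origin from which the grid is dilated. It is least when the origin is at the mean of the density proportional to $(f_0^{(r)})^2$. For $2<\alpha\le r+\frac32$, this identifies the anchor that makes bandwidth choice easiest.

*Remark 3.6*
We have not determined the constants at $\alpha=2$, or the constant for $\mathcal R_n$ when $\alpha<\frac12$. For those cases we have only the rates in Theorem 3.1.

### 3.5. SHOULD A BANDWIDTH RULE BE STABLE?

Much work on kernel estimators aims to reduce the variability of the chosen bandwidth. In the present problem some variability can be necessary for optimality.

**Theorem 3.3** *Under the assumptions of Section 2.2, let $\frac12<\alpha<2$. Suppose that $\hat p-q_n\to0$ in probability under $f_0$, for some non-random sequence $q_n$. Then*

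$$\liminf_{n\to\infty}\ \sup_{f\in\mathscr N_n}\frac{\mathrm E_fR_f(\hat p)}{\mathcal R_n(\mathscr N_n)}\ge\sqrt2.$$

*Remark 3.7*
Since $Nn^{-1/2}\to0$, the hypothesis holds whenever $\hat p/p_{f_0}-1=O_p(n^{-1/2})$ under $f_0$. It also holds for the non-random choice $N$ given by the asymptotic formula. If the value of a rule is predictable, a least favourable density can place a crest of MISE there, as well as a trough elsewhere. The noise in $\hat p_4$ prevents this.

## Appendix: Proofs

Constants $C,c>0$ do not depend on $n$, $f$ or $p$, and order symbols are uniform over the class in question. A statement made for $p\sim N$ holds along every sequence with $p/N\to1$.

We first record some properties of $\mathscr F$. Its members are uniformly bounded. For each fixed $i$, the functions $x^if$ are bounded in the Sobolev norm of order $s$, because $f$ vanishes outside $I$. Hence

$$\int(1+|\xi|)^{2s}|F^{(i)}(\xi)|^2d\xi\le C,\qquad |F^{(i)}(\xi)|\le C(1+|\xi|)^{-s}. \tag{A.1}$$

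The second bound follows from the first, for $i$ and $i+1$, by Sobolev's inequality on unit intervals. Also $|F|\ge\frac12$ on a fixed neighbourhood of zero, so $A_f\asymp1$ and $N_f\asymp\nu$.

Orthonormality gives $\Theta(u)=\sum_{m\ne0}|\Phi(u+m)|^2$. The map $u\mapsto\{\Phi(u+m)\}_m$ is smooth into $\ell^2$, since it lists the Fourier coefficients of $\sum_\ell\phi(x+\ell)e^{-2\pi iu(x+\ell)}$. By (2.1), therefore, the analytic function $\Theta$ satisfies

$$\Theta(u)\sim\mu_0^2(2\pi u)^{2r}\quad\text{as }u\to0. \tag{A.2}$$

Its derivatives are bounded, so $|u^k\Theta^{(k)}(u)|\le Cu^{2r}$ for all $u$ and $k\le2$.

### A.1. PROOF OF PROPOSITION 2.1

Take $k=0$ in general, and $k\le2$ if $\alpha\ge2$. In either case $s>k+\frac12$. Define elements of $L^2(-\frac12,\frac12)$ by

$$z_m(u)=p^{1/2}F\{p(u+m)\}\overline{\Phi(u+m)}.$$

Parseval's identity gives $\|P_pf\|^2=\|\sum_mz_m\|^2$, and so

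$$\|f-P_pf\|^2=\int\Theta(\xi/p)|F(\xi)|^2d\xi-\sum_{j\ne m}\langle z_m,z_j\rangle. \tag{A.3}$$

There are three contributions to $\Delta_f$.

The first is the part of the integral in (A.3) over $|\xi|>b$. Its $k$th derivative is $O(p^{-2r-k}b^{-2\alpha})$, which is $o(\nu^{-r-s})$ by (2.3).

The second comes from the variance. If $\kappa_m$ are the Fourier coefficients of $\kappa$, then

$$\int\kappa(px)f(x)\,dx-1=\sum_{m\ne0}\kappa_m\overline{F(mp)}. \tag{A.4}$$

As $\sum|\kappa_m|^2<\infty$, (A.1) shows that this series and its first $k$ derivatives are $O(p^{-s})$ for all $p\ge1$. The contribution to $\Delta_f^{(k)}$ is $O(\nu^{-2r-s})=o(\nu^{-r-s})$.

The third is the double sum in (A.3). By (2.1), $|\Phi(u+m)|\le C|u|^r$ uniformly in $m\ne0$. Put

$$\rho_m^2=\sum_{i\le2}\int_{|\xi-mp|\le p/2}|\xi|^{2s}|F^{(i)}(\xi)|^2d\xi,$$

so that $\sum\rho_m^2\le C$. Differentiating $z_m$ with respect to $p$ and using (A.1), we obtain, for $i\le k$,

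$$\big\||u|^{-r}\partial_p^iz_m\big\|\le Cp^{-s}|m|^{i-s}\rho_m\quad(m\ne0),\qquad \big\||u|^r\partial_p^iz_0\big\|\le Cp^{-r}. \tag{A.5}$$

When $i\ge1$ the last bound improves to $Cp^{-r-1}$. Indeed, each term then carries an extra factor $u$ or $p^{-1}$, and $\alpha\ge2$.

By the Cauchy–Schwarz inequality, $\sum_{m\neq0}|m|^{k-s}\rho_m$ converges uniformly. We may therefore differentiate the double sum term by term. Terms with $j,m\neq0$ contribute $O(p^{-2s})$, and the others contribute $O(p^{-r-s})$. This proves (a).

For (b), only $-2\,\mathrm{Re}\sum_{m\ne0}\langle z_m,z_0\rangle$ remains to be examined, and by uniform convergence we may treat each $m$ separately. Let $G(\xi)=|2\pi\xi|^sF(\xi)$. Then

$$p^{r+s}\langle z_m,z_0\rangle=\int G(\xi+mp)\overline{W_m(\xi)}\,d\xi,$$

where

$$W_m(\xi)=\mathbf 1_{\{|\xi|\le p/2\}}\,|2\pi(m+\xi/p)|^{-s}\,p^r\Phi(m+\xi/p)\,\overline{\Phi(\xi/p)}\,F(\xi).$$

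The coefficient of $\xi^rF(\xi)$ in $W_m$ is bounded and converges pointwise, and $f^{(r)}\to f_0^{(r)}$ in $L^2$. So $W_m$ converges in $L^2$ to the transform of $a_m|2\pi m|^{-s}f_0^{(r)}$. Consequently

$$p^{r+s}\langle z_m,z_0\rangle=\overline{a_m}\,|2\pi m|^{-s}\int D^sf(x)\,f_0^{(r)}(x)\,e^{-2\pi impx}dx+o(1). \tag{A.6}$$

By the Riemann–Lebesgue lemma we may replace $D^sf$ by $D^s(f-f_0)$. Summing over $m$ gives (2.5) for $k=0$.

For $k=1$, the only non-negligible term is that in which $F(\xi+mp)$ is replaced by $(m+\xi/p)F'(\xi+mp)$. Now $|2\pi\xi|^sF'=G'-sG/\xi$, and the last term has norm $O(p^{-1})$ on $|\xi|\ge p/2$. Since $G'$ is the transform of $-2\pi ixD^sf$, we obtain (A.6) with an extra factor $-2\pi imx$ in the integrand. Summing gives (2.5) for $k=1$. ∎

### A.2. THE SMOOTH PART AND THE EMPIRICAL CRITERIA

By (A.2) and (2.3), uniformly in $|\xi|\le b$ and $p\in J_1$,

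$$\partial_p^k\Theta(\xi/p)=\{1+o(1)\}\,\partial_p^k\{\mu_0^2(2\pi\xi/p)^{2r}\},\qquad k\le2. \tag{A.7}$$

Thus $S_f(p)-p/n$ and its first two derivatives are asymptotic to $A_fp^{-2r}$ and its derivatives. So $S_f$ is strictly convex on $J_1$, and its minimizer $\bar p_f$ there satisfies $\bar p_f\sim N_f$. By Section A.1, on $J$ we have

$$\|f-P_pf\|^2\sim A_fp^{-2r},\qquad M_f(p)\sim p/n+A_fp^{-2r}.$$

Values outside $J$ can be excluded. If $p<\nu/c_0$, choose $j$ with $2^jp\in[\nu/c_0,2\nu/c_0)$. The dilation equation gives

$$M_f(p)\ge\|f-P_pf\|^2\ge\|f-P_{2^jp}f\|^2\ge\{A_f+o(1)\}(2\nu/c_0)^{-2r}.$$

If $p>c_0\nu$, then (2.2) and (A.4) give $M_f(p)\ge\{1+o(1)\}c_0\nu/n$.

We now fix $c_0$ so large that, for large $n$, $M_f\ge2\min_JM_f$ outside $J$, and $[N_f/3,3N_f]\subset J$. It follows that $p_f$ exists, that $p_f\sim N_f$, and that

$$R_f(p)\to0\quad\text{if and only if}\quad p/N_f\to1. \tag{A.8}$$

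**Lemma A.1** *Uniformly in $f\in\mathscr F$, outside an event of probability $O(n^{-3})$ we have $\hat p_1\sim N_f$ and*

$$(\hat p_1-\bar p_f)/N_f=\{1+o(1)\}Z,$$

*where the $o(1)$ terms have non-random bounds, $\mathrm EZ=0$ and $\mathrm EZ^2=O(n^{-1}+\nu^{-2\alpha-1})$. If $\alpha\ge r+\frac32$, then $n\mathrm EZ^2\to\sigma^2$ uniformly on $\mathscr N_n$.*

*Proof.* For each fixed $j$, the $L^j$ norm of the random variable $\int_{-b}^b\xi^{2r}|\hat F-F|^2$ is $O(b^{2r+1}/n)$, by Minkowski's inequality. This is a negative power of $n$. Also $\hat Q=|\hat F|^2+O(n^{-1})$. By the Markov and Cauchy–Schwarz inequalities,

$$\int_{-b}^b\xi^{2r}\big|\hat Q-|F|^2\big|\,d\xi\le1/\log n$$

with probability $1-O(n^{-3})$. On this event, (A.7) gives $\hat S^{(k)}(p)-S_f^{(k)}(p)=o(p^{-2r-k})$ on $J_1$, for $k\le2$. Hence $\hat p_1\sim N_f$, and the mean value theorem gives the stated expansion with

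$$Z=-\frac{\hat S'(\bar p_f)}{N_fS_f''(\bar p_f)}=\int_{-b}^bH(\hat Q-|F|^2),\qquad H(\xi)=\frac{\{1+o(1)\}(2\pi\xi)^{2r}}{(2r+1)\|f^{(r)}\|^2}. \tag{A.9}$$

Here $H$ is non-random and even. Let $h$ have transform $H\mathbf 1_{[-b,b]}$. Then $Z$ is a centred $U$-statistic with kernel $h(x-y)$, so

$$\mathrm EZ^2=4n^{-1}\mathrm{var}\{(h*f)(X_1)\}+O(n^{-2}\|h\|^2).$$

By (2.3), $\|h\|^2=o(n)$. Also $\|h*f\|^2\le Cb^{2\max(r-\alpha,0)}$, and $b\le\nu$, which gives the bound on $\mathrm EZ^2$. If $\alpha>r$, then uniformly on $\mathscr N_n$,

$$h*f\to\frac{(-1)^rf_0^{(2r)}}{(2r+1)\|f_0^{(r)}\|^2}\quad\text{in }L^2,$$

and $\sup|f-f_0|\to0$. This gives the last assertion. ∎

The next lemma is a standard concentration bound for cross-validation.

**Lemma A.2** *Uniformly in $f\in\mathscr F$, outside an event of probability $O(n^{-3})$,*

$$|V(p)-M_f(p)-Y|\le Cn^{-1}(\nu\log n)^{1/2}\qquad\text{for all }p\in n^{-1}\mathbb Z\cap J,$$

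*where the random variable $Y$ does not depend on $p$. Moreover, moving $p$ within $J$ by at most $n^{-1}$ changes $M_f(p)$ by $O(n^{-1})$.*

*Proof.* By (2.2) and (A.4),

$$M_f(p)=\|f\|^2+p/n-(1+n^{-1})\|P_pf\|^2+O(n^{-1})=\|f\|^2+\mathrm EV(p)+O(n^{-1}).$$

We have $\|P_pf\|=\|P_1\{p^{-1/2}f(\cdot/p)\}\|$. The function in braces has a $p$-derivative of norm $p^{-1}\|f/2+xf'\|\le C$. This proves the second assertion.

For the first, use the Hoeffding decomposition of $V(p)$. Its linear term is a bounded multiple of the centred sample mean of $P_pf=f-(f-P_pf)$. We absorb the mean of $f$, and the constant $\|f\|^2$, into $Y$. The function $f-P_pf$ is bounded and has variance $O(\nu^{-2r})=O(\nu/n)$. By Bernstein's inequality, its centred mean is at most $Cn^{-1}(\nu\log n)^{1/2}$ in absolute value, with probability $1-O(n^{-5})$.

For the quadratic term we use an inequality of Giné *et al.* (2000); see also Houdré and Reynaud-Bouret (2003). If $g$ is a bounded, symmetric, degenerate kernel, then with probability at least $1-Ce^{-x}$,

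$$\Big|\sum_{i\ne j}g(X_i,X_j)\Big|\le C\Big\{n\|g\|_2x^{1/2}+n\|g\|_{\rm op}x+n^{1/2}\sup_y\|g(y,\cdot)\|_2x^{3/2}+\|g\|_\infty x^2\Big\}.$$

Here $C$ is absolute, and the $L^2$ and operator norms refer to the law of $X_1$. For the degenerate part of the projection kernel $K_p$, the four norms are $O(\nu^{1/2})$, $O(1)$, $O(\nu^{1/2})$ and $O(\nu)$. Take $x=5\log n$, and sum the exceptional probabilities over the $O(n\nu)$ grid points. ∎

All four rules take values in $(0,n)$ for large $n$, and there both losses are $O(n^{4/3})$. Also $Z^2\le Cb^{4r+2}=O(n^{4/3})$. The exceptional events therefore contribute $o(n^{-1})$ to the expectations below, and we disregard them.

### A.3. UPPER BOUNDS IN THEOREM 3.1

On $J$ we have $S_f''\asymp\nu^{-2r-2}$. Since $S_f(p_f)-S_f(\bar p_f)\le2\sup_J|\Delta_f|$, Proposition 2.1(a) gives

$$|p_f-\bar p_f|/\nu=O(\nu^{-\alpha/2}).$$

If $\alpha\ge2$, the equation $S_f'(p_f)=-\Delta_f'(p_f)$ gives

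$$|p_f-\bar p_f|/\nu=O(\nu^{1-\alpha}). \tag{A.10}$$

By Lemma A.1, $\mathrm E(\hat p_1/p_f-1)^2=O(\epsilon_n)$ in every case.

Next, $R_f(\hat p_1)\le C(Z^2+\nu^{-\alpha})$, which has mean $O(\epsilon_n)$ if $\alpha\le2$. If $\alpha\ge2$, then $|M_f''|\le C\nu^{-2r-2}$ on $J$, so that $R_f(\hat p_1)\le C(\hat p_1/p_f-1)^2$. Finally, $M_f(p_f)\asymp\nu/n$, and so Lemma A.2 gives $R_f(\hat p_2)\le C(\nu^{-1}\log n)^{1/2}$. ∎

### A.4. UPPER BOUNDS IN THEOREM 3.2

We use the following form of the Riemann–Lebesgue lemma. Let $u$ be integrable, let $\gamma_1,\gamma_2$ be continuous with period 1 and mean zero, and let $p,q\sim N$. Then

$$\int u(x)\gamma_1(px)\gamma_2(qx)\,dx\to\begin{cases}\big(\int u\big)\big(\int_0^1\gamma_1\gamma_2\big)&\text{if }p-q\to0,\\ 0&\text{if }|p-q|\to\infty.\end{cases} \tag{A.11}$$

To see this, approximate $\gamma_1$ and $\gamma_2$ uniformly by trigonometric polynomials, and note that $|jp+kq|\to\infty$ whenever $j+k\ne0$.

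Put $M_0=(2r+1)AN^{-2r}$, and define

$$L_f(p)=\frac{S_f(p)-S_f(\bar p_f)+\Delta_f(p)}{M_0},\qquad \chi_p(x)=\frac{2f_0^{(r)}(x)\Lambda(px)}{(2r+1)A}.$$

On $\mathscr N_n$ we have $M_f(p_f)\sim M_0$, and so $R_f(p)=\{1+o(1)\}\{L_f(p)-L_f(p_f)\}$. For $p\sim N$ we have $S_f''(p)\sim2rM_0N^{-2}$. Hence (2.5) gives

$$L_f(p)=\{r+o(1)\}\Big(\frac{p-\bar p_f}N\Big)^2+N^{-\alpha}\{\langle D^s(f-f_0),\chi_p\rangle+o(1)\}. \tag{A.12}$$

By (A.11), $B\|\chi_p\|\to\beta_0$, and $\langle\chi_p,\chi_q\rangle\to0$ if $|p-q|\to\infty$. If $\alpha\ge2$, then also $B\|\partial_p\chi_p\|\to\beta_1$.

*The case $\alpha<2$.* Asymptotic orthogonality implies that $\|\int_0^1\chi_{p+t\log n}\,dt\|\to0$ for $p\sim N$. Also $(N^{-1}\log n)^2=o(N^{-\alpha})$ and $\mathrm EZ^2=o(N^{-\alpha})$. We average (A.12) over $p=\bar p_f+t\log n$, and then over $p=\hat p_1+t\log n$, with $0<t<1$. This gives

$$L_f(p_f)\le o(N^{-\alpha}),\qquad \mathrm EL_f(\hat p_4)=o(N^{-\alpha}). \tag{A.13}$$

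The inner product in (A.12) is at least $-\beta_0-o(1)$. Therefore $L_f(p_f)\ge-\{\beta_0+o(1)\}N^{-\alpha}$, which proves the bound for $\hat p_4$ in (3.2). The first part of (A.13) also gives

$$r\{(p_f-\bar p_f)/N\}^2\le\{\beta_0+o(1)\}N^{-\alpha}.$$

With Lemma A.1, this proves the second bound in (3.1).

*The improvement for $\alpha<\frac12$.* Let $p'\le p''$ be the two points whose average is $\hat p_3$. By Lemma A.2, $p_f$ is within $n^{-1}$ of $[p',p'']$, and $R_f$ is $O(\nu^{-1/2}\log n)=o(N^{-\alpha})$ at both points. By (A.8) and (A.13), both points are asymptotic to $N$, and $L_f\le o(N^{-\alpha})$ at both.

If $p''-p'\le\log n$, the error of $\hat p_3$ is negligible. Otherwise $B\|\chi_{p'}+\chi_{p''}\|\to\sqrt2\beta_0$. Adding the two versions of (A.12), we obtain

$$\Big(\frac{p''-p'}{2N}\Big)^2\le\frac{(p'-\bar p_f)^2+(p''-\bar p_f)^2}{2N^2}\le\frac{\sqrt2\beta_0+o(1)}{2r}N^{-\alpha}.$$

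This proves the first bound in (3.1).

*The case $\alpha>2$.* The equation $S_f'(p_f)=-\Delta_f'(p_f)$ and (2.5) give

$$(p_f-\bar p_f)/N=-(2r)^{-1}N^{1-\alpha}\{\langle D^s(f-f_0),\partial_p\chi_p\rangle|_{p=p_f}+o(1)\}. \tag{A.14}$$

This quantity is non-random, and is at most $(2r)^{-1}\{\beta_1+o(1)\}N^{1-\alpha}$ in absolute value. Since $\mathrm EZ=0$, Lemma A.1 yields the last two bounds in (3.1).

By Proposition 2.1(a), $M_f''\sim S_f''$ on $J$. Thus $M_f$ is convex on $J$, and

$$R_f(p)=\{r+o(1)\}(p/p_f-1)^2\qquad\text{for }p\sim N. \tag{A.15}$$

This gives the corresponding bound for $\mathrm ER_f(\hat p_1)$. ∎

### A.5. RESONANT PERTURBATIONS

Let $\mathscr D$ be the set of real, infinitely differentiable functions with compact support in the open set $\{f_0>0\}$. Fix $w_0\in\mathscr D$ with integral 1. Let $w\in\mathscr D$, and let $\gamma$ be a real trigonometric polynomial with period 1 and mean zero, such that $\|w\|^2\int_0^1\gamma^2<B^2$. Obtain $\Gamma$ from $\gamma$ by dividing its $m$th Fourier coefficient by $|2\pi m|^s$. For $q\sim N$ put

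$$g_q(x)=q^{-s}w(x)\Gamma(qx)-c_qw_0(x),$$

where $c_q$ is chosen to make $\int g_q=0$.

The transform of $w$ decreases faster than any power. Hence $c_q$, and the transform of $g_q$ on $[-b,b]$, are $O(n^{-j})$ for every $j$. For the same reason,

$$\|D^sg_q-w\gamma(q\,\cdot)\|\to0.$$

Adding $g_q$ to $f$ therefore changes $S_f$, its derivatives and $\bar p_f$ by amounts that are $O(n^{-j})$ for every $j$. We write $\bar p=\bar p_{f_0}$.

The functions $g_q$ are uniformly $O(N^{-s})$, and are supported in a fixed compact subset of $\{f_0>0\}$. By (A.11), for large $n$ the class $\mathscr N_n$ contains $f_0+\eta g_q+\eta'g_{q'}$, provided that $\eta^2+\eta'^2\le1$ and $|q-q'|\ge\log n$. For such $q$ and $q'$,

$$n\int g_q^2/f_0=O(N^{1-2\alpha}),\qquad n\int g_qg_{q'}/f_0=o(N^{1-2\alpha}). \tag{A.16}$$

The first quantity bounds the Kullback–Leibler divergence of the law of the sample under $f_0+g_q$ from its law under $f_0$.

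Since $f_0^{(r)}$ vanishes almost everywhere on $\{f_0=0\}$, both $f_0^{(r)}$ and $xf_0^{(r)}$ lie in the $L^2$ closure of $\mathscr D$. We may therefore make either of the following choices of $w$ and $\gamma$.

*A trough.* Given $0<\beta<\beta_0$, take $w$ and $\gamma$ close to suitable multiples of $f_0^{(r)}$ and $-\Lambda$. By (A.11) we can arrange that

$$\langle D^sg_q,\chi_p\rangle\to\begin{cases}-\beta&\text{if }p-q\to0,\\0&\text{if }|p-q|\to\infty.\end{cases} \tag{A.17}$$

*A slope.* Given $\alpha\ge2$ and $0<\beta<\beta_1$, use $xf_0^{(r)}$ and $-\Lambda'$ instead. We can then arrange that

$$\langle D^sg_q,\partial_p\chi_p\rangle\to-\beta\qquad\text{if }p-q\to0. \tag{A.18}$$

We use two standard testing bounds; see Tsybakov (2009, Chapter 2). First, suppose that two laws are at total variation distance $d$, and that their targets are $2a$ apart. Then the average of the two mean square errors is at least $a^2(1-d)$. Second, suppose that each of $k_0$ laws has divergence at most $K$ from a common law. Then, by Fano's inequality, the average probability of identifying the correct one is at most $(K+\log2)/\log k_0$.

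### A.6. LOWER BOUNDS IN THEOREM 3.2

*The excess error, for $\frac12\le\alpha<2$.* Use troughs. Fix a large $k_0$, and put $q_k=\bar p+k\log n$ and $f_k=f_0+g_{q_k}$ for $1\le k\le k_0$. By (A.12) and (A.17), $L_{f_k}(q_k)=-\{\beta+o(1)\}N^{-\alpha}$. On the other hand, $L_{f_k}(p)\ge-o(N^{-\alpha})$ if $p\sim N$ and $|p-q_k|\ge\frac12\log n$. Using (A.8) for the remaining values of $p$, we obtain

$$R_{f_k}(p)\ge\{\beta-o(1)\}N^{-\alpha}\qquad\text{whenever }|p-q_k|\ge\tfrac12\log n. \tag{A.19}$$

The excluded intervals are disjoint, and the divergences are bounded, by (A.16). Fano's inequality gives

$$\liminf N^\alpha\mathcal R_n(\mathscr N_n)\ge\beta(1-C/\log k_0).$$

Now let $k_0\to\infty$, and then $\beta\uparrow\beta_0$.

*The bandwidth, for $\frac12\le\alpha<2$.* Choose $t>0$ with $rt^2<\beta$, and put $q^\pm=\bar p\pm tN^{1-\alpha/2}$. Consider the densities $f=f_0+g_q$, where $q=q^\pm+k\log n$ and $1\le k\le k_0$. For each of them,

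$$L_f(q)=\{rt^2-\beta+o(1)\}N^{-\alpha},$$

whereas $L_f(p)\ge-o(N^{-\alpha})$ if $p\sim N$ and $|p-q|\ge\log n$. Thus $p_f=q^\pm+O(\log n)$.

For each sign, form the uniform mixture of the $k_0$ laws of the sample. By (A.16), its likelihood ratio with respect to the law under $f_0$ has second moment

$$k_0^{-2}\sum_{q,q'}\Big(1+\int g_qg_{q'}/f_0\Big)^n\le1+C/k_0+o(1).$$

So the two mixtures are within $Ck_0^{-1/2}+o(1)$ of each other in total variation. It follows that

$$\liminf N^\alpha\mathcal E_n(\mathscr N_n)\ge t^2(1-Ck_0^{-1/2}).$$

Let $k_0\to\infty$, and then let $t^2\uparrow\beta/r$ and $\beta\uparrow\beta_0$.

*The bandwidth, for $\alpha<\frac12$.* Troughs are now detectable, and we arrange a tie between two of them. Take $rt^2<\beta/\sqrt2$, define $q^\pm$ as before, and consider

$$f=f_0+(\cos\tau)g_{q^+}+(\sin\tau)g_{q^-},\qquad0\le\tau\le\pi/2.$$

One of the two coefficients is at least $2^{-1/2}$. The preceding argument therefore places $p_f$ within $\log n$ of $q^+$ or of $q^-$, for every $\tau$, once $n$ is large. The first alternative holds at $\tau=0$, and the second at $\tau=\pi/2$.

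For each such $n$ there are consequently arbitrarily close values of $\tau$ that give different alternatives. The corresponding laws are arbitrarily close in total variation, so $\liminf N^\alpha\mathcal E_n(\mathscr N_n)\ge t^2$. We may take $t^2$ arbitrarily close to $\beta_0/(\sqrt2\,r)$.

*Both losses, for $\alpha>2$.* Use a slope at $q=\bar p$, and consider

$$f=f_0+\tau n^{-1/2}u\pm g_{\bar p},\qquad|\tau|\le T.$$

If $\alpha<r+\frac32$, take $u=0$. Otherwise take $u\in\mathscr D$ with $\int u=0$ and $\int u^2/f_0=1$. These densities belong to $\mathscr N_n$ for large $n$. The calculation leading to (A.9), applied to $S_f-S_{f_0}$ in place of $\hat S-S_f$, shows that

$$\frac{\bar p_f-\bar p}N=\{\tau c_u+o(1)\}n^{-1/2},\qquad c_u=\frac{2\langle f_0^{(r)},u^{(r)}\rangle}{(2r+1)\|f_0^{(r)}\|^2}.$$

Together with (A.10), this implies $p_f-\bar p\to0$. Hence (A.14) and (A.18) give

$$(p_f-\bar p)/N=\tau c_un^{-1/2}\pm(2r)^{-1}\beta N^{1-\alpha}+o(\epsilon_n^{1/2}).$$

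Project $\hat p$ on to an interval $\bar p\pm CN\epsilon_n^{1/2}$ that contains all these $p_f$. This increases neither loss, because $M_f$ is convex on $J$ and $R_f\ge1$ outside $J$. Both losses are then $O(\epsilon_n)$, and (A.15) applies.

By (A.16), omitting $\pm g_{\bar p}$ changes the law of the sample by $o(1)$ in total variation. Let $\mathrm E_\tau$ denote expectation under $f_0+\tau n^{-1/2}u$. The average of $\mathrm E_f(\hat p/p_f-1)^2$ over the two signs is then

$$(2r)^{-2}\beta^2N^{2-2\alpha}+\mathrm E_\tau\{(\hat p-\bar p)/N-\tau c_un^{-1/2}\}^2+o(\epsilon_n).$$

Letting $\beta\uparrow\beta_1$ settles the case $\alpha<r+\frac32$.

In the remaining case, the Fisher information of the sample about $\tau$ tends to 1. The prior density $T^{-1}\cos^2\{\pi\tau/(2T)\}$ has information $\pi^2/T^2$. The van Trees inequality (Gill and Levit 1995) bounds the Bayes risk for $\tau$ below by the reciprocal of the sum of these informations. So the prior mean of the middle term is at least

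$$c_u^2n^{-1}/\{1+\pi^2T^{-2}+o(1)\}.$$

Since $\langle f_0^{(r)},u^{(r)}\rangle=(-1)^r\langle f_0^{(2r)},u\rangle$, and $\mathscr D$ is dense in $L^2(\{f_0>0\},dx/f_0)$, the supremum of $c_u^2$ is $\sigma^2$. Let $T\to\infty$, $c_u^2\to\sigma^2$ and $\beta\uparrow\beta_1$. This completes the proof of (3.1), and (A.15) completes that of (3.2). ∎

### A.7. LOWER BOUNDS IN THEOREM 3.1

Choose an infinitely differentiable $f_0\in\mathscr F$ with $B=C_0-\|D^sf_0\|>0$. Then $\mathscr N_n\subset\mathscr F$, and $\beta_0,\beta_1>0$.

Also $\sigma>0$. Otherwise $f_0^{(2r)}$ would be constant on $\{f_0>0\}$, and continuity at the left end of the support would make that constant zero. This would give $\|f_0^{(r)}\|^2=|\int f_0f_0^{(2r)}|=0$, which is impossible. Theorem 3.2 now supplies all the lower bounds except in two cases.

For those cases, note that $\Delta_f$ is a polynomial of degree two in $f$. Writing $\Delta_\pm=\Delta_{f_0\pm g_q}$, we have

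$$\Delta_{f_0+\eta g_q}=(1-\eta^2)\Delta_{f_0}+\tfrac12\eta(\Delta_+-\Delta_-)+\tfrac12\eta^2(\Delta_++\Delta_-). \tag{A.20}$$

Proposition 2.1(a) applies to $f_0$ with arbitrarily large $s$. So $\Delta_{f_0}$ and its first two derivatives are $O(n^{-j})$ on $J$, for every $j$.

*The excess error, for $\alpha<\frac12$.* Use troughs at $q_k=\bar p+k\log n$, for $1\le k\le k_0=\lfloor N^{1/2}\rfloor$. Put $f_k=f_0+\eta g_{q_k}$, where $\eta=cN^{\alpha-1/2}(\log n)^{1/2}\to0$. By (A.20) and (2.5), for $p\sim N$,

$$\Delta_{f_k}(p)/M_0=\eta N^{-\alpha}\{\langle D^sg_{q_k},\chi_p\rangle+o(1)\}.$$

Furthermore, $\{(q_k-\bar p)/N\}^2=o(\eta N^{-\alpha})$. Hence (A.19) holds with $\eta N^{-\alpha}$ in place of $N^{-\alpha}$. The divergences are at most $Cc^2\log n$, by (A.16). If $c$ is small, Fano's inequality gives

$$\mathcal R_n(\mathscr F)\ge\tfrac12\beta\eta N^{-\alpha}\asymp(\nu^{-1}\log n)^{1/2}.$$

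*Both losses, for $\alpha=2$.* Use a slope, and put $f=f_0\pm\eta g_{\bar p}$ with $\eta>0$ fixed. By (A.20) and Proposition 2.1(a), $|\Delta_f''|\le C\eta\nu^{-2r-2}$ on $J$. For small $\eta$, therefore, $M_f''\asymp\nu^{-2r-2}$ on $J$. It follows that

$$R_f(p)\ge c\min\{1,(p/p_f-1)^2\}\qquad\text{for all }p>0.$$

By (2.5) and (A.18), $M_f'(\bar p)=\mp\{\eta\beta+o(1)\}M_0N^{-2}$. Thus the two minimizers lie on opposite sides of $\bar p$, at distances bounded away from zero. By (A.16), the total variation distance between the two laws tends to zero. Both minimax risks are therefore at least $c\nu^{-2}$. ∎

### A.8. PROOF OF THEOREM 3.3

Along any subsequence on which $q_n/N$ stays away from 1, (A.8) shows that $\mathrm E_{f_0}R_{f_0}(\hat p)$ stays away from zero. We may therefore assume that $q_n\sim N$.

Choose $q'$ within $2\log n$ of $\bar p$, and at distance at least $\log n$ from $q_n$. Using troughs, put

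$$f=f_0+2^{-1/2}(g_{q'}-g_{q_n})\in\mathscr N_n.$$

By (A.12) and (A.17),

$$L_f(q')=-\{2^{-1/2}\beta+o(1)\}N^{-\alpha},\qquad L_f(p)\ge\{2^{-1/2}\beta-o(1)\}N^{-\alpha}\quad\text{if }p-q_n\to0.$$

Since $\alpha>\frac12$, (A.16) shows that the laws of the sample under $f$ and $f_0$ are at total variation distance $o(1)$. So $\hat p-q_n\to0$ in probability under $f$ also. Hence

$$\mathrm E_fR_f(\hat p)\ge\{\sqrt2\beta-o(1)\}N^{-\alpha}.$$

Let $\beta\uparrow\beta_0$, and compare with (3.2). ∎
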